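\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A short analysis of $k$-NN active learning under local smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning can converge faster than passive learning when the regression
function is smooth relative to the marginal distribution. Ndjia Njike and Siebert
stated such a guarantee for their nearest neighbor algorithm KALLS. We give a short,
self-contained proof of it, in which one signed inequality controls all inferred
labels and one integral counts the label requests. The original statement needs a
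correction, as a three-point distribution shows. Either of two changes suffices: the
algorithm is left as it is and its input smoothness constant is multiplied by a
factor depending on the doubling constant, or the final 1-NN rule also uses the
points that the algorithm skipped. With the second change no doubling assumption is
needed. The rates and the range of parameters are those originally claimed.
\end{abstract}

\section{Introduction}

An active learner sees a large unlabeled pool and pays only for the labels that it
asks for. In nonparametric classification, the resulting savings were first
quantified for marginal distributions that are close to uniform
\citep{castro,minsker,locatelli}. In passive learning, \citet{cd} avoided this
restriction by measuring smoothness through the mass of balls instead of their
radius. \citet{ns} carried this idea over to active learning with the algorithm
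KALLS. Their main result is a bound on its label complexity (their Theorem~3),
restated as a rate of convergence (their Theorem~2). The purpose of this paper is to
prove that result simply.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:rates} reviews earlier
work. Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:theory} states
the results and outlines the argument, and Section~\ref{sec:concl} concludes. The
complete proof is in Appendix~\ref{app:proof}, and the counterexample to the
uncorrected statement is in Appendix~\ref{app:example}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Active learning setting}

Let $\mathcal X\subset\mathbb R^d$ carry the Euclidean metric $\rho$. The pairs
$(X_1,Y_1),\dots,(X_w,Y_w)$ are i.i.d.\ with law $P$ on $\mathcal X\times\{0,1\}$.
The learner sees the pool $X_1,\dots,X_w$ and may make $n$ label requests. Write
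$\mu$ for the law of $X$, and put
\[
\eta(x)=P(Y=1\mid X=x),\qquad f^*=\mathbf 1_{\eta\ge1/2},\qquad
g(x)=|\eta(x)-\tfrac12|.
\]
We call $g(x)$ the margin of $x$. With $R(f)=P(f(X)\ne Y)$, the excess risk of a
classifier $f$ is
\begin{equation}\label{eq:risk}
R(f)-R(f^*)=\int_{\{f\ne f^*\}}2g\,d\mu .
\end{equation}
Ties between nearest neighbors are broken by index.

\subsection{Noise, smoothness and doubling assumptions}

Let $B(x,r)$ be the open ball, and let $m(x,y)=\mu(B(x,\rho(x,y)))$. We keep the
numbering of the hypotheses used by \citet{ns}.

\begin{definition}[Margin noise]
For some $\beta\ge0$ and $C\ge1$,
\begin{equation}\tag{H2}\label{H2}
\mu(g\le t)\le Ct^\beta\qquad(t>0).
\end{equation}
\end{definition}

\begin{definition}[$(\alpha,L)$-smoothness]
For some $0<\alpha\le1$ and $L>1$,
\begin{equation}\tag{H3}\label{H3}
|\eta(x)-\eta(y)|\le L\,m(x,y)^{\alpha/d}\qquad(x,y\in\supp\mu).
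\end{equation}
\end{definition}

\begin{definition}[Doubling]
For some constant $C_{db}$,
\begin{equation}\tag{H4}\label{H4}
\mu(B(x,r))\le C_{db}\,\mu(B(x,r/2))\qquad(x\in\mathcal X,\ r>0).
\end{equation}
\end{definition}

\section{Convergence rates in nonparametric active learning}\label{sec:rates}

\subsection{Previous work}

Under H\"older smoothness, margin noise and a strong density assumption, the passive
minimax rate is $n^{-\alpha(\beta+1)/(2\alpha+d)}$ \citep{at}. For $\alpha\beta<d$,
active learning improves it to $n^{-\alpha(\beta+1)/(2\alpha+d-\alpha\beta)}$, up to
logarithms \citep{minsker,locatelli}.

\subsection{Link with $k$-NN classifiers}

\citet{cd} obtained the passive rate for $k$-NN under a smoothness condition of the
type \eqref{H3}. \citet{hanneke} reached the active rate under the classical
assumptions, by labeling selected points through votes of their neighbors and then
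applying 1-NN. KALLS combines this scheme with an estimator of ball masses due to
\citet{ksu}. Its authors later gave an adaptive variant, which takes $\mu$ as known
and is stated without \eqref{H4} \citep{akalls}, and a multiclass variant
\citep{mkal}.

\subsection{Contributions of the current work}

We retain the outer plan of \citet{ns}, part of which they credit to \citet{hanneke}:
an initial segment of the pool covers the space, and the budget suffices to process
it because informative points of large margin are far apart. The steps are
simplified as follows.

\begin{itemize}
\item The original count of requests splits the margins into dyadic shells and bounds
a packing number in each shell through \eqref{H4}. We treat all scales with one
integral and do not use \eqref{H4}. The geometric input is the classical $60^\circ$
argument behind the lemma of \citet{stone} and the Besicovitch covering theorem.
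\item One signed inequality, \eqref{eq:signed}, replaces the case analysis that
establishes the correctness of the labels.
\item One comparison of empirical and true masses serves both subroutines. It also
makes the second of the two original conditions on the pool size unnecessary.
\end{itemize}
The only result that the proof quotes is Hoeffding's maximal inequality.

\section{KALLS algorithm}\label{sec:algo}

\subsection{Setting}

The inputs are the pool, the budget $n$, the parameters $\alpha,\beta,C$, numbers
$\epsilon,\delta\in(0,1)$, and a smoothness constant. We call this last input
$\Lambda$. Any $\Lambda\ge L$ is a valid constant in \eqref{H3}. Fix a numerical
constant $\Gamma\ge7\cdot10^6$ and set
\begin{gather*}
\kappa=\frac d\alpha\ge1,\qquad
\Delta=\max\Big\{\frac\epsilon2,\Big(\frac\epsilon{2C}\Big)^{\frac1{\beta+1}}\Big\},
\qquad \delta_s=\frac\delta{32s^2},\qquad
h_s=\log\frac1{\delta_s}+\log\log\frac1{\delta_s},\\
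b_{s,k}=\sqrt{\frac2k\big(h_s+\log\log(ek)\big)},\qquad
k_s=\Big\lfloor\frac\Gamma{\Delta^2}
\Big(h_s+\log\log\frac{512\sqrt e}\Delta\Big)\Big\rfloor .
\end{gather*}
Let $\hat\eta_{s,k}$ be the mean label of the $k$ nearest neighbors of $X_s$ in the
pool.

\subsection{Algorithm}

KALLS runs the following stage for $s=1,\dots,w-1$, as long as some budget
remains.\footnote{The pseudocode of \citet{ns} increments $s$ twice after a skip, and
passes $\delta$ instead of $\delta_s$ to \texttt{ConfidentLabel}. On both points we
follow the algorithm that their proofs analyze.}

\begin{enumerate}
\item (\texttt{Reliable}) For each point $X_a$ stored earlier, test the two balls of
radius $\rho(X_s,X_a)$ centered at $X_s$ and at $X_a$ against the threshold
$\tau=(c_a/(64\Lambda))^\kappa$. If some test passes, $X_s$ is \emph{skipped}, and we
call one such $X_a$ its \emph{witness}.
\item (\texttt{ConfidentLabel}) Otherwise $X_s$ is \emph{informative}. Request the
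labels of its neighbors $k=1,2,\dots$ until the cut-off
$|\hat\eta_{s,k}-\frac12|>2b_{s,k}$ occurs, or $k=k_s$, or the budget runs out. If
$q_s$ requests were made, put
\[
\hat Y_s=\mathbf 1\{\hat\eta_{s,q_s}\ge\tfrac12\},\qquad
c_s=|\hat\eta_{s,q_s}-\tfrac12|-b_{s,q_s}.
\]
If $c_s\ge0.1\,b_{s,q_s}$, then $X_s$ is \emph{stored}, with $\hat Y_s$ and $c_s$. A
stored point is its own witness.
\end{enumerate}

The output $\hat f_{n,w}$ of KALLS is the 1-NN rule on the stored points. We also
consider the 1-NN rule $\hat f^+_{n,w}$ on the stored and skipped points together,
each carrying the label of its witness. It costs no further request.

\subsection{\texttt{BerEst} subroutine}

To test a ball against $\tau$ at stage $s$, let
\[
K=\frac{200}\tau\log\frac{400}{\delta_s\tau},\qquad
M=\frac{50}\tau\log\frac{2K}{\delta_s},
\]
and let $J$ be the largest power of two not exceeding $M$. Draw pool points uniformly
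and independently, and let $Z_j$ count those among the first $j$ that fall in the
ball. Stop at the first $j\in\{8,16,\dots,J\}$ with $Z_j>50\log(2j/\delta_s)$, or at
$j=J$ if there is none. The test \emph{passes} if $Z_j/j\le\frac{75}{94}\tau$ at that
moment, and \emph{fails} otherwise.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Main results}

Assume \eqref{H2}, \eqref{H3} and $\alpha\beta<d$. Both theorems hold in each of the
following cases.
\begin{itemize}
\item[(a)] $\hat f=\hat f_{n,w}$ is the output of KALLS, \eqref{H4} holds, and
$\Lambda\ge L\max\{1,\frac14C_{db}^{2\alpha/d}\}$.
\item[(b)] $\hat f=\hat f^+_{n,w}$ and $\Lambda\ge L$. Here \eqref{H4} is not assumed.
\end{itemize}
The constants $A$ and $A'$ below depend only on $\alpha,\beta,d,C,\Lambda,\Gamma$, so
the bounds are uniform over the class of distributions.

\begin{theorem}[Excess risk]\label{thm:risk}
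There is a constant $A'$ with the following property. Let $n\ge3$ be such that
\[
\epsilon_n:=\Big(\frac{A'\log^2n}n\Big)^{\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}<1,
\]
and run KALLS with $\epsilon=\delta=\epsilon_n$ on a pool whose size $w$ is as in
\eqref{eq:nw}. Then $\E[R(\hat f)-R(f^*)]\le2\epsilon_n$.
\end{theorem}

\begin{theorem}[Label complexity]\label{thm:main}
There is a constant $A$ with the following property. Let $\epsilon,\delta\in(0,1)$
and $\ell=\log\frac e{\epsilon\delta}$. If
\begin{equation}\label{eq:nw}
n\ge A\ell^2\Big(\frac1\epsilon\Big)^{\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}
\qquad\text{and}\qquad
w\ge A\ell\Big(\frac1\epsilon\Big)^{\frac{2\alpha+d}{\alpha(\beta+1)}},
\end{equation}
then $R(\hat f)-R(f^*)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

Case (a) is the theorem of \citet{ns}, with the same algorithm, classifier and class
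of distributions, except that they take $\Lambda=L$. That choice is covered when
$C_{db}\le2^{d/\alpha}$, for instance when $\mu$ is uniform on a convex body
$\mathcal X$. For general $C_{db}$, the statement with $\Lambda=L$ is false.

\begin{proposition}\label{prop:example}
There is a distribution on a three-point set $\mathcal X\subset\mathbb R$ that
satisfies \eqref{H2}--\eqref{H4} with $\alpha\beta<d$ and has the following property.
If $\Lambda=L$, then for all $\epsilon,\delta\in(0,1)$ and all $n,w$ satisfying
\eqref{eq:nw},
\[
\Prob\big(R(\hat f_{n,w})-R(f^*)>\tfrac13\big)\ge10^{-5}-\delta .
\]
\end{proposition}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

\begin{enumerate}
\item \textbf{Label requests on informative points.} With probability $1-\delta$, all
votes and all tests are accurate (Lemma~\ref{lem:event}). A point of margin $g$ then
costs about $\max(g,\Delta)^{-2}$ requests. If it is stored or skipped, it carries
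the Bayes label unless $g\le\Delta/32$ (Lemma~\ref{lem:point}).
\item \textbf{Labeling the instance space.} Once about $\Delta^{-\kappa}$ points have
been examined, nearly every $x$ of margin at least $\Delta/2$ is close to one of them
and is classified correctly (Lemma~\ref{lem:predict}).
\item \textbf{Label complexity.} Around each informative point of margin
$g\ge\Delta/4$ we place a ball of mass of order $g^\kappa$. None of these balls
contains the center of another, so they overlap at most $3^d$ times. Their total cost
is thus of order $\int\max(g,\Delta)^{-\kappa-2}d\mu=O(\Delta^{\beta-\kappa-2})$.
Points of smaller margin are rare (Lemma~\ref{lem:cost}).
\end{enumerate}

\section{Conclusion and future work}\label{sec:concl}

The sampling strategy of KALLS attains the active rate under \eqref{H2} and \eqref{H3}
alone. Doubling is needed only to discard the skipped points from the final
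classifier. It would be natural to try the same argument on the adaptive and
multiclass variants.

\appendix
\section{Detailed proof of Theorems~\ref{thm:risk} and~\ref{thm:main}}\label{app:proof}

\subsection{Notations}

We assume \eqref{H2}, \eqref{H3}, $\beta<\kappa$, $\Lambda\ge L$, and \eqref{eq:nw}
with $A$ large. All points are taken in $\supp\mu$. The symbol $\lesssim$ hides
constants depending only on $\alpha,\beta,d,C,\Lambda,\Gamma$. Put
\[
D(x,y)=\Lambda\,m(x,y)^{1/\kappa},\qquad D_*(x,y)=\min\{D(x,y),D(y,x)\}.
\]
Then $|\eta(x)-\eta(y)|\le D_*(x,y)$ by \eqref{H3}, and for fixed $x$ the quantity
$D(x,y)$ is nondecreasing in $\rho(x,y)$. Put also
\[
G=\max(g,\Delta),\qquad\theta=\frac\Delta{32},\qquad
p=\Big(\frac\Delta{640\sqrt\Gamma\,\Lambda}\Big)^\kappa,\qquad
T=\Big\lceil\frac1p\log\frac{10}{\epsilon\delta}\Big\rceil,
\]
so that $m(x,y)\le p$ implies $D(x,y)\le\theta$. Following \citet{cd}, for $0<u<1$
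let $N(x,u)$ be the smallest closed ball centered at $x$ with mass at least $u$. The
open ball of the same radius has mass at most $u$, so
\begin{equation}\label{eq:N}
\mu(N(x,u))\ge u,\qquad m(x,y)\le u\quad\text{for }y\in N(x,u).
\end{equation}

The numbers $b_{s,k}$ decrease in $k$, and the parameters satisfy
\begin{equation}\label{eq:par}
\Delta/\sqrt\Gamma\le b_{s,k_s}\le\theta,\qquad wp\ge16k_w,\qquad w>T.
\end{equation}
To check this, let $H=h_s+\log\log(512\sqrt e/\Delta)$. Then
$\Gamma H/2\le k_s\Delta^2\le\Gamma H$, and so
$\log(512\sqrt e/\Delta)\le\log(ek_s)\le(3+\log\Gamma)e^H$. Therefore
\[
\frac2\Gamma\le\frac{b_{s,k_s}^2}{\Delta^2}\le
\frac{4\big(2+\log(3+\log\Gamma)\big)}\Gamma\le\frac1{32^2}.
\]
The last two claims in \eqref{eq:par} hold for large $A$, because
$k_w/p+T\lesssim(\ell+\log w)\Delta^{-\kappa-2}$, while \eqref{eq:nw} and
$\Delta^{\beta+1}\ge\epsilon/(2C)$ give $w\gtrsim A\ell\Delta^{-\kappa-2}$.

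We use two tail bounds. A binomial variable $Z$ of mean $\nu$ has
$\E e^Z\le e^{2\nu}$ and $\E e^{-Z}\le e^{-\nu/2}$, which gives the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\Prob(Z\ge2\nu+\lambda)\le e^{-\lambda},\qquad
\Prob(Z\le\nu/2-\lambda)\le e^{-\lambda}.
\end{equation}
The partial sums $S_k$ of independent centered Bernoulli variables satisfy
\citep{hoeffding}
\begin{equation}\label{eq:hoeffding}
\Prob\Big(\max_{k\le r}|S_k|\ge t\Big)\le2e^{-2t^2/r}\qquad(t>0).
\end{equation}

\subsection{Accuracy of the subroutines}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[\rm(E1)] $|\hat\eta_{s,k}-\eta(X_s)|\le b_{s,k}+\theta$ for all $s\le w$ and
$k\le k_s$.
\item[\rm(E2)] Whenever $X_s$ is compared with a stored point $X_a$, both tests fail
if $D_*(X_s,X_a)\ge c_a/8$, and at least one passes if $D_*(X_s,X_a)\le c_a/1024$.
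\item[\rm(E3)] The set $U=\{x:D(x,X_s)>\theta\text{ for all }s\le T\}$ has
$\mu(U)\le\epsilon/2$.
\item[\rm(E4)] At most $2TC\Delta^\beta+\log(5/\delta)$ indices $s\le T$ have
$g(X_s)<\Delta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We exclude five events, each of probability at most $\delta/5$.

\emph{Masses.} For $i\ne j$, let $m=m(X_i,X_j)$, and let $\hat m$ be the fraction of
the pool in the same ball. Given $X_i$ and $X_j$, the count $w\hat m$ is a
$\mathrm{Bin}(w-2,m)$ variable plus $0$ or $1$. By \eqref{eq:chernoff} with
$\lambda=wp/16-1$,
\begin{equation}\label{eq:mass}
m/2-p/16\le\hat m\le2m+p/16\qquad\text{for all }i\ne j,
\end{equation}
except with probability $2w^2e^{1-k_w}\le2ew^2\delta_w\le\delta/5$.

(E1) If $X_j$ is among the $k_s$ nearest neighbors of $X_s$, the corresponding ball
has $\hat m\le k_s/w\le p/16$. Under \eqref{eq:mass} this gives $m(X_s,X_j)\le p$,
and hence $|\eta(X_j)-\eta(X_s)|\le\theta$. Now condition on the pool, and let $S_k$
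be the sum of $Y_j-\eta(X_j)$ over the first $k$ neighbors. We use the dyadic blocks
familiar from the law of the iterated logarithm. For $2^i\le k<2^{i+1}$ we have
$(kb_{s,k})^2\ge2^{i+1}\log\frac{1+i\log2}{\delta_s}$, so \eqref{eq:hoeffding} gives
\[
\Prob\big(|S_k|>kb_{s,k}\text{ for some }k\big)\le
\sum_{i\ge0}\frac{2\delta_s^2}{(1+i\log2)^2}\le5\delta_s^2 .
\]
These bounds sum over $s$ to less than $\delta/5$.

(E2) Consider one test at stage $s$. Condition on the labeled pool, assumed to
satisfy \eqref{eq:mass}, and on all earlier draws. The threshold satisfies
$\tau\ge p$, by \eqref{eq:par} and $c_a\ge0.1\,b_{a,k_a}$. Imagine that all $J$ draws
are made, so that $Z_j\sim\mathrm{Bin}(j,\hat m)$, and note that
$J\tau\ge25\log(1/\delta_s)$. Moreover
\begin{equation}\label{eq:break}
50\log(2j/\delta_s)\ge0.8\,j\tau\qquad(1\le j\le M).
\end{equation}
For $j=M$ this follows from $M\ge K/4$ and $2K/\delta_s\ge4^5$. It extends to smaller
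$j$ because $\log(2j/\delta_s)/j$ decreases. As $0.8>\frac{75}{94}$, a test that
stops before $J$ fails.

If the ball has mass $m\ge8\tau$, then $\hat m\ge3\tau$. Passing then requires
$Z_J\le0.8J\tau\le J\hat m/2-0.7J\tau$, which has probability at most $\delta_s^2$ by
\eqref{eq:chernoff}. If $m\le\tau/16$, then $2\hat m\le0.4\tau$. By \eqref{eq:break},
failing then requires $Z_j\ge2j\hat m+25\log(2j/\delta_s)$ for some $j$, or
$Z_J\ge2J\hat m+0.39J\tau$. This has probability at most
$\sum_j(\delta_s/2j)^{25}+\delta_s^9\le\delta_s^2$. Stage $s$ has at most $2s$ tests,
and $\sum_s2s\delta_s^2\le\delta/5$. This proves (E2): since $\kappa\ge1$, the
inequality $D\ge c_a/8$ implies $m\ge8\tau$, and $D\le c_a/1024$ implies
$m\le\tau/16$.

(E3) If $x\in U$, then $X_1,\dots,X_T$ all avoid $N(x,p)$. Hence
$\E\mu(U)\le(1-p)^T\le\epsilon\delta/10$, and Markov's inequality applies.

(E4) The count is binomial, with mean at most $TC\Delta^\beta$ by \eqref{H2}. Apply
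\eqref{eq:chernoff}.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:event}, and the argument is
deterministic.

\subsection{Label requests on informative points}

\begin{lemma}\label{lem:point}
\begin{enumerate}
\item[\rm(i)] If $X_s$ has witness $X_a$, then $D_*(X_s,X_a)\le c_a/8$ and
\begin{equation}\label{eq:signed}
(2\hat Y_a-1)\big(\eta(X_s)-\tfrac12\big)\ge\tfrac78c_a-\theta .
\end{equation}
In particular, $\hat Y_a=f^*(X_s)$ whenever $g(X_s)>\theta$.
\item[\rm(ii)] If $X_s$ is informative, $g(X_s)\ge\Delta/4$, and some budget remains
after stage $s$, then $X_s$ is stored and $c_s\ge g(X_s)/4$.
\item[\rm(iii)] If $X_s$ is informative and $s\le T$, then
$q_s\lesssim\ell\,G(X_s)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bound on $D_*$ is trivial if $s=a$, and follows from (E2) otherwise. By
definition $(2\hat Y_a-1)(\hat\eta_{a,q_a}-\frac12)=c_a+b_{a,q_a}$. By (E1) and
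\eqref{H3}, replacing $\hat\eta_{a,q_a}$ with $\eta(X_s)$ loses at most
$b_{a,q_a}+\theta+c_a/8$. This proves \eqref{eq:signed}. Its left side is
$\pm g(X_s)$ and $c_a>0$, so the sign is $+$ when $g(X_s)>\theta$.

(ii) Write $g=g(X_s)\ge8\theta$. The cut-off condition holds at every $k\le k_s$ with
$b_{s,k}\le g/4$, since (E1) then gives $|\hat\eta_{s,k}-\frac12|\ge5g/8>2b_{s,k}$. By
\eqref{eq:par}, $k_s$ is such a $k$. So the call ends with a cut-off, and
$c_s>b_{s,q_s}$. Thus $X_s$ is stored, and (E1) gives
$g\le c_s+2b_{s,q_s}+\theta\le3c_s+g/8$.

(iii) Since $\log T\lesssim\ell$, we have $k_s\lesssim\ell\Delta^{-2}$, and
$kb_{s,k}^2\lesssim\ell$ for $k\le k_s$. The first bound settles the case
$g<\Delta/4$. Otherwise, as shown in (ii), the call can continue past $k$ only if
$b_{s,k}>g/4$, which forces $k\lesssim\ell g^{-2}$.
\end{proof}

\subsection{Labeling the instance space}

\begin{lemma}\label{lem:predict}
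Suppose that some budget remains after stage $T$. In both cases {\rm(a)} and
{\rm(b)}, $\hat f(x)=f^*(x)$ for every $x\notin U$ with $g(x)\ge\Delta/2$.
\end{lemma}

\begin{proof}
Note that $g(x)\ge16\theta$. Let $z$ be the neighbor of $x$ used by $\hat f$. It
suffices to show that
\begin{equation}\label{eq:goal}
|\eta(x)-\eta(z)|\le\tfrac34g(x).
\end{equation}
Indeed, then $f^*(z)=f^*(x)$ and $g(z)>\theta$, so $z$ carries the label $f^*(x)$ by
Lemma~\ref{lem:point}(i).

Choose $y\in\{X_1,\dots,X_T\}$ with $D(x,y)\le\theta$. Then $g(y)\ge\Delta/4$, so $y$
is skipped or stored, by Lemma~\ref{lem:point}(ii). In case (b) we get
$D(x,z)\le D(x,y)\le\theta$, and \eqref{eq:goal} follows.

In case (a), let $X_a$ be the witness of $y$, and let
$r=\max\{\rho(x,y),\rho(y,X_a)\}$. Then $\rho(x,z)\le\rho(x,X_a)\le2r$, and
$B(x,2r)\subset B(v,4r)$ for each $v\in\{x,y,X_a\}$. By \eqref{H4},
$m(x,z)\le C_{db}^2\,\mu(B(v,r))$ for all three $v$. Take $v=x$ if $r=\rho(x,y)$, and
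the better of $y$ and $X_a$ otherwise. As $LC_{db}^{2/\kappa}\le4\Lambda$,
\eqref{H3} gives
\[
|\eta(x)-\eta(z)|\le4\max\{D(x,y),D_*(y,X_a)\}\le\max\{4\theta,\,c_a/2\}.
\]
Finally \eqref{eq:signed} gives
$\frac78c_a\le g(y)+\theta\le g(x)+2\theta\le\frac98g(x)$. So
$c_a/2\le\frac9{14}g(x)$, and \eqref{eq:goal} holds.
\end{proof}

\subsection{Label complexity}

\begin{lemma}\label{lem:cost}
The number of requests made at stages $s\le T$ is
$\lesssim\ell^2\Delta^{\beta-\kappa-2}$. Consequently some budget remains after stage
$T$.
\end{lemma}

\begin{proof}
By (E4), Lemma~\ref{lem:point}(iii) and $\beta<\kappa$, the points of margin less
than $\Delta/4$ cost in total
$\lesssim(T\Delta^\beta+\ell)\,\ell\Delta^{-2}\lesssim\ell^2\Delta^{\beta-\kappa-2}$.

Let $I$ be the set of $s\le T$ such that $X_s$ is informative and
$g(X_s)\ge\Delta/4$. For $s\in I$ put
\[
N_s=N\Big(X_s,\Big(\frac{g(X_s)}{2^{13}\Lambda}\Big)^\kappa\Big).
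\]
By \eqref{eq:N}, $\mu(N_s)\gtrsim G(X_s)^\kappa$, and every $y\in N_s$ has
$D(X_s,y)\le2^{-13}g(X_s)$. In particular $g(y)$ is within a factor $2$ of $g(X_s)$.

\emph{No ball $N_s$ contains the center of another.} Let $s<s'$ be in $I$. Stage $s'$
was reached, so $X_s$ was stored with $c_s\ge g(X_s)/4$. If $X_{s'}\in N_s$ or
$X_s\in N_{s'}$, then $D_*(X_s,X_{s'})\le2^{-12}g(X_s)\le c_s/1024$. By (E2),
$X_{s'}$ would have been skipped.

\emph{No point lies in more than $3^d$ of the balls.} If $y\in N_s\cap N_{s'}$ with
$s\ne s'$, then $\rho(X_s,X_{s'})$ exceeds both $\rho(y,X_s)$ and $\rho(y,X_{s'})$.
So $X_s-y$ and $X_{s'}-y$ are nonzero and form an angle greater than $60^\circ$. The
unit vectors in these directions are therefore more than $1$ apart. The balls of
radius $\frac12$ around such unit vectors are disjoint and lie in a ball of radius
$\frac32$, so there are at most $3^d$ of them.

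We can now spread the cost of $X_s$ over $N_s$:
\[
\sum_{s\in I}q_s\lesssim\ell\sum_{s\in I}G(X_s)^{-2}
\lesssim\ell\sum_{s\in I}\int_{N_s}G^{-\kappa-2}\,d\mu
\le3^d\ell\int G^{-\kappa-2}\,d\mu .
\]
By \eqref{H2},
\[
\int G^{-\kappa-2}\,d\mu=(\kappa+2)\int_\Delta^\infty t^{-\kappa-3}\mu(g\le t)\,dt
\le\frac{C(\kappa+2)}{\kappa+2-\beta}\,\Delta^{\beta-\kappa-2}.
\]
This proves the first claim. The second follows for large $A$, since $T<w$ and
\eqref{eq:nw} gives $n\gtrsim A\ell^2\Delta^{\beta-\kappa-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:predict} and~\ref{lem:cost}, $\hat f$ agrees with $f^*$ outside
$U\cup\{g<\Delta/2\}$. So \eqref{eq:risk}, (E3) and \eqref{H2} give
\[
R(\hat f)-R(f^*)\le\mu(U)+\Delta\,\mu(g<\Delta/2)
\le\frac\epsilon2+\min\{\Delta,C\Delta^{\beta+1}\}\le\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
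With $\epsilon=\delta=\epsilon_n$ we have $\ell\lesssim\log n$, uniformly in
$A'\ge1$. The condition on $n$ in \eqref{eq:nw} reads $A'\log^2n\ge A\ell^2$, so it
holds for large $A'$. The excess risk never exceeds $1$, so by Theorem~\ref{thm:main}
its expectation is at most $\epsilon+\delta=2\epsilon_n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Let $u=10^{-5}$ and $\mathcal X=\{-2,0,1\}$. Give these points the masses
$u,\frac12-u,\frac12$, and set $\eta(-2)=\eta(0)=1$ and $\eta(1)=0$. Since
$g\equiv\frac12$, \eqref{H2} holds with $\beta=\frac12$ and $C=2$. Whenever
$\eta(x)\ne\eta(y)$ we have $m(x,y)\ge\frac12-u$, so \eqref{H3} holds with
$\alpha=d=1$ and $L=3$. Also \eqref{H4} holds with $C_{db}=1/u$.

Run KALLS with $\Lambda=3$. Lemmas~\ref{lem:event}, \ref{lem:point}
and~\ref{lem:cost} apply, since they only require $\Lambda\ge L$. With probability at
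least $u-\delta$, the event of Lemma~\ref{lem:event} holds and $X_1=-2$. Then $X_1$
is stored with $c_1\ge\frac18$. Since $D(-2,0)=3u\le c_1/1024$, every copy of $0$ that
is examined is skipped, and none is stored.

By (E3), $1\notin U$, so one of $X_1,\dots,X_T$ equals $1$. By
Lemma~\ref{lem:point}(ii) it has a witness $X_a$. By Lemma~\ref{lem:point}(i),
$|\eta(X_a)-\eta(1)|\le c_a/8<1$, so $X_a=1$. The stored point nearest to $0$ is
therefore a copy of $1$, and it carries its Bayes label $0$. Hence
$\hat f_{n,w}(0)\ne f^*(0)$, and the excess risk is at least $\frac12-u>\frac13$.
\qed

\medskip
The example locates the gap in \citet{ns}. Their section ``Label the instance space''
replaces $\min\{m(x,y),m(y,x)\}$ by $m(x,y)$, and then applies the triangle
inequality to $m^{\alpha/d}$. Under \eqref{H4}, such steps are valid only up to
powers of $C_{db}$. The condition on $\Lambda$ in case (a) accounts for this loss.

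\end{document}
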